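# CHOOSING LAGRANGEAN MULTIPLIERS TO MINIMIZE THE SEARCH TREE

Claude

*Autonomous unpublished manuscript*

## Abstract

The multipliers of a Lagrangean relaxation are normally chosen to maximize its bound. We ask instead which multiplier vector, held fixed together with the cutoff and the branching rule, makes the branch-and-bound tree smallest. The bound-maximizing vector can be exponentially worse than this one. Suppose that $m$ constraints are dualized and that unfathomed candidate problems can be approximately counted and sampled. Then a vector within a factor $O(m/\log m)$ of the best can be found in randomized polynomial time, however large the tree is. This covers separable relaxations, shortest path relaxations on explicit acyclic networks and, for the number of leaves, spanning tree relaxations. The factor is optimal for black-box algorithms. Without the counting assumption, the problem is NP-hard to approximate even for $m=1$. For separable relaxations, a convex entropy program gives a deterministic guarantee independent of $m$.

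## 1. INTRODUCTION

Consider a bounded mixed integer program

$$(\mathrm P)\qquad \text{Minimize } cx\quad\text{subject to}\quad Ax\ge b,\ \ x\in X .$$

Here $A$ has $m$ rows, and $X$ collects the integrality conditions and the tractable constraints $Bx\ge d$. Geoffrion [17] studies the relaxations

$$(\mathrm{PR}_\lambda)\qquad \text{Minimize } cx+\lambda(b-Ax)\quad\text{subject to}\quad x\in X$$

as a source of bounds for branch-and-bound. He judges a multiplier vector by the optimal value $v(\mathrm{PR}_\lambda)$, so that the best one solves

$$(\mathrm D)\qquad \underset{\lambda\ge0}{\text{Maximize}}\ \ v(\mathrm{PR}_\lambda).$$

He also proposes a "pre-LP strategy" [17, Sec. 3.7], in which a saved multiplier is reused on later candidate problems. A multiplier intended for reuse has another natural measure of quality: the number of candidate problems it fails to fathom.

The two measures can disagree completely. Take $X=\{0,1\}^n$, write $S=x_2+\dots+x_n$, and consider

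$$\text{Minimize } 2x_1-(2-1/n)S\quad\text{subject to}\quad 2x_1-2S\ge1 .$$

The optimal value is 2. The points $0$ and $e_1$ show that $v(\mathrm{PR}_\lambda)\le\min\{\lambda,2-\lambda\}$. At $\lambda=1$ the Lagrangean is $1+S/n$, so this is the unique solution of (D). It leaves all $2^n$ points below the value 2 and fathoms nothing. At $\lambda=2$ the bound is worse, but the Lagrangean is $2-2x_1+(2+1/n)S$, and only one point lies below 2.

We therefore ask: **which fixed multiplier gives the smallest tree, and can it be found before the search begins?** The tree size is a discontinuous, nonconvex function of $\lambda$, and even its minimum may be exponential. Our main result is that it can nevertheless be minimized within a factor $O(m/\log m)$ in randomized polynomial time, provided that the relaxation has the *Counting Property* of Sec. 1.2. When $m$ is fixed, any constant factor greater than 1 can be reached.

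Several lines of earlier work are related. Enumeration under a fixed multiplier is a standard way to close a duality gap, for instance in constrained shortest paths [19] and vehicle routing [3]. Dey, Dubey and Molinaro [12] and Dey, Molinaro and Xu [13] bound tree sizes by counting the points that a dual optimal multiplier fails to exclude. Sellmann [24] observed that suboptimal multipliers can fix more variables than optimal ones. Integer programs and heuristics that exploit such multipliers appear in [2], [22] and [25]. We know of no earlier approximation guarantee for the multiplier that minimizes the enumeration.

The closest algorithmic results concern violating as few as possible of an *explicit list* of linear relations in $m$ unknowns. A factor $m+1$ is known (see [1]), and Berman and Karpinski [5] obtain $O(m/\log m)$ for equations by random sampling. Our list has one entry for every possible candidate problem. We also use a random sample, analyzed in the manner of Clarkson and Shor [10], but even the sample is exponentially large. The main step is to optimize over it without generating it.

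Sec. 2 proves the main theorem, and Sec. 3 verifies the Counting Property for three examples. Sec. 4 shows that the factor is optimal for black-box algorithms, that Geoffrion's Integrality Property cannot replace the Counting Property, and that the theorem has no analogue for two multipliers. Sec. 5 gives a deterministic method for separable relaxations. Sec. 6 compares that method with re-solving the dual at every node, for 0-1 programs without dominant columns.

### 1.1 Three Examples

In these examples, all polytopes are nonempty and given by explicit rational inequalities.

*Example 1 (separable relaxations).* There are disjoint, explicitly listed blocks of alternatives $J_1,\dots,J_K$, and alternative $j$ carries a polytope $X_j$. A point of $X$ is formed by choosing one alternative from each block and adding up one point from each chosen polytope. The search decides the blocks in a fixed order. All three examples of [17] have this form: bounded variables (with one alternative per integer value), multiple choice constraints, and switching constraints.

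*Example 2 (dynamic programming).* An acyclic network is given explicitly, with every vertex on a source-sink path. Arc $a$ carries a polytope $X_a$. The set $X$ is the union, over source-sink paths, of the sums of the polytopes along the path. The search extends a path from the source one arc at a time. Example 1 is the case of bundles of parallel arcs in series.

*Example 3 (trees).* The set $X$ consists of the spanning trees of a graph, or the 1-trees of Held and Karp [20]. The search fixes one edge at a time.

### 1.2 Notation and assumptions

Fix a branching rule that does not depend on $\lambda$, and consider the complete tree it would generate without fathoming. Each node $u$ carries a nonempty set $X_u$, which is the union of the sets of its children if it has any. The root carries $X$, and at a leaf all discrete decisions have been made. Put

$$L_u(\lambda)=\min\{cx+\lambda(b-Ax):x\in X_u\}.$$

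Fix also a rational cutoff $z$, typically the incumbent value. A node is **open** under $\lambda$ if $L_u(\lambda)<z$. Let $T(\lambda)$ be the number of open nodes and $N(\lambda)$ the number of open leaves. The open nodes are exactly the open leaves and their ancestors, so

$$N(\lambda)\le T(\lambda)\le(1+\text{depth})\,N(\lambda).\tag{1}$$

The quantity $N$ does not depend on the order in which decisions are made, and (1) also holds for rules that depend on $\lambda$.

We write $f$ for either $T$ or $N$, and $U$ for the set of all nodes or all leaves, respectively. Let $U(\lambda)$ be the set of open members of $U$, so that $f(\lambda)=|U(\lambda)|$. Put $f^*=\min_{\lambda\ge0}f(\lambda)$. We assume $v(\mathrm D)<z$, since otherwise (D) fathoms the root. Thus $f^*\ge1$. Dualized equations are written as pairs of inequalities.

Let $\ell$ be a given bound on the encoding lengths of $(A,b,c,z)$, of the name of a node, and of the vertices of each polytope $\operatorname{conv}X_u$. We may assume $m\le\ell$ and $|U|\le2^\ell$. In the examples, $\ell$ is polynomial in the input length.

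The relaxation has the **Counting Property** for $f$ if the following subroutines run in time polynomial in $\ell$, the length of $\lambda$, and $1/\delta$.

* **(S1)** Given $u$ and $\lambda$, return a point of length at most $\ell$ attaining $L_u(\lambda)$.
* **(S2)** Given $\lambda$ and $\delta>0$, estimate $f(\lambda)$ within a factor $1\pm\delta$ with probability at least $1-\delta$, and draw a node whose law is within total variation distance $\delta$ of uniform on $U(\lambda)$.

## 2. THEORY OF THE BEST MULTIPLIER

**Theorem 1.** *Suppose the Counting Property holds for $f$. Given an integer $t\ge1$ and a rational $\eta\in(0,1/2]$, a randomized algorithm finds, with probability at least $3/4$, a vector $\lambda\ge0$ with*

$$f(\lambda)\le\frac1{(1-\eta)^3}\left(1+\frac{1+m\ln(1/\eta)}{t}\right)f^* .$$

*Its running time is polynomial in $\ell$, $1/\eta$ and $e^t$ (and the length of $\eta$). In particular:*

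*A. The factor $O(1+m/\log\ell)$ is attained in time polynomial in $\ell$.*

*B. For $0<\varepsilon\le1$, the factor $1+\varepsilon$ is attained in time $(2/\varepsilon)^{O(m/\varepsilon)}\ell^{O(1)}$.*

*Proof.* The multipliers that fathom $u$ form the polyhedron

$$C_u=\{\lambda\ge0:\ cx+\lambda(b-Ax)\ge z\ \text{ for all }x\in X_u\}.$$

For $R\subseteq U$, put $C_R=\bigcap_{u\in R}C_u$, with $C_\emptyset=\mathbb R^m_+$. If $C_R\ne\emptyset$, let $\lambda_R$ be its lexicographically least point.

Give each $u\in U$ an independent exponential random variable $\xi_u$ of mean 1, and put $R(\rho)=\{u:\xi_u\le\rho\}$. A *trial at rate $\rho$* computes $\lambda_{R(\rho)}$ or reports that it does not exist. We first analyze the outcome of a trial, and then show how to carry one out.

*Step 1: a tail bound.* We claim that for all $\rho,F>0$,

$$\Pr\big[\lambda_{R(\rho)}\text{ exists and }f(\lambda_{R(\rho)})\ge F\big]\le\eta^{-m}e^{-(1-\eta)\rho F}.\tag{2}$$

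Call $S\subseteq U$ a *certificate* for $\lambda$ if $|S|\le m$ and $\lambda_S=\lambda$. Every $R$ with $C_R\neq\emptyset$ contains a certificate for $\lambda_R$. Indeed, the nonnegative vectors lexicographically smaller than $\lambda_R$ form a convex set disjoint from $C_R$. By Helly's theorem, this set is disjoint from the intersection of at most $m$ of the sets $C_u$, $u\in R$.

Consequently, $\lambda_R=\lambda$ holds exactly when $R$ misses $U(\lambda)$ and contains a certificate for $\lambda$. Certificates for $\lambda$ are disjoint from $U(\lambda)$, so these two events are independent. If $g_\lambda(\rho)$ is the probability that $R(\rho)$ contains a certificate for $\lambda$, then

$$\Pr[\lambda_{R(\rho)}=\lambda]=e^{-\rho f(\lambda)}g_\lambda(\rho).$$

Given $R(\rho)$, each of its members belongs to $R(\eta\rho)$ independently, with probability $(1-e^{-\eta\rho})/(1-e^{-\rho})\ge\eta$. Hence $g_\lambda(\eta\rho)\ge\eta^mg_\lambda(\rho)$, and

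$$\Pr[\lambda_{R(\rho)}=\lambda]\le\eta^{-m}e^{-(1-\eta)\rho f(\lambda)}\Pr[\lambda_{R(\eta\rho)}=\lambda].$$

Summing over the finitely many possible outcomes $\lambda$ with $f(\lambda)\ge F$ proves (2).

*Step 2: a good rate.* Suppose

$$(1-\eta)t\le\rho f^*\le t.\tag{3}$$

With probability $e^{-\rho f^*}\ge e^{-t}$, the sample misses all nodes left open by a fixed minimizer of $f$. In that event $\lambda_{R(\rho)}$ exists. Put

$$F=\frac{t+1+m\ln(1/\eta)}{(1-\eta)\rho}\le\frac1{(1-\eta)^2}\left(1+\frac{1+m\ln(1/\eta)}t\right)f^* .$$

The right side of (2) is then $e^{-t-1}$. So a trial returns a multiplier with $f(\lambda)<F$ with probability at least $e^{-t}-e^{-t-1}>0.6\,e^{-t}$.

*Step 3: carrying out a trial.* The polyhedron $C_{R(\rho)}$ is defined by inequalities of length polynomial in $\ell$. For such a polyhedron, linear optimization, including the test for emptiness, reduces in polynomial time to separation [18, Theorem 6.4.9]. Thus $m$ successive optimizations complete the trial, using at most $q=\ell^{O(1)}$ separation queries.

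To answer a query $\lambda\ge0$, it suffices to return a member of $R(\rho)\cap U(\lambda)$ or to report that there is none. Subroutine (S1) turns a returned node into a violated inequality.

If a previously returned node lies in $U(\lambda)$, return it again. Otherwise call the query *fresh*, and reveal

$$\tau=\min\Big\{\rho,\ \min_{u\in U(\lambda)}\xi_u\Big\}.$$

Return the minimizing node if $\tau<\rho$, and report that there is none otherwise.

After fresh queries $\lambda_1,\dots,\lambda_k$ with values $\tau_1,\dots,\tau_k$, put

$$a_u=\max\{\tau_i:u\in U(\lambda_i)\},$$

where the maximum of the empty set is 0. For any given $u$, this number can be computed by (S1). All that the history reveals about a node not yet returned is that $\xi_u>a_u$. By memorylessness, the variables $\xi_u-a_u$ of these nodes are conditionally independent exponentials of mean 1.

Assume for now that (S2) is exact. To simulate a fresh query $\lambda$, generate a stream of *arrivals* $(s,u)$. The times $s$ start from 0 and have independent exponential gaps of mean $1/f(\lambda)$. The labels $u$ are independent and uniform on $U(\lambda)$. Process each arrival as follows:

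1. If $s>\rho$, set $\tau=\rho$ and report that there is no node.
2. Otherwise, if $s\le a_u$, discard the arrival and continue.
3. Otherwise, set $\tau=s$ and return $u$.

The arrivals with different labels form independent Poisson processes of rate 1. The first arrival with label $u$ after time $a_u$ therefore has exactly the conditional law of $\xi_u$, and the simulation is exact. The discarding test is analogous to the duplicate test of Karp, Luby and Madras [21].

It remains to bound the number of arrivals. Let $M=\sum_{u\in U}a_u$. Given the history, the expected number of arrivals discarded in one query is at most $M$. That query increases $M$ by $\Gamma(\tau)$, where

$$\Gamma(s)=\sum_{u\in U(\lambda)}(s-a_u)^+ .$$

The conditional probability that $\min_{u\in U(\lambda)}\xi_u>s$ is $e^{-\Gamma(s)}$. Hence $\Gamma(\min_{u\in U(\lambda)}\xi_u)$ is exponential with mean 1, and $\mathbb E\,\Gamma(\tau)\le1$. It follows that $\mathbb EM\le q-1$ before every query. Each query has at most one arrival that is not discarded, so a trial uses at most $q^2$ arrivals in expectation.

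*Step 4: approximation errors.* Abandon a trial after $q'=\lceil20e^tq^2\rceil$ arrivals. By Markov's inequality, this happens with probability at most $e^{-t}/20$.

Now use the actual subroutine (S2). Changing the rate of an exponential law by a factor $1\pm\delta$ changes the law by at most $\delta$ in total variation. Each arrival can therefore be coupled to its exact counterpart with failure probability at most $3\delta$.

Times affect the answers only through comparisons with $\rho$ and the earlier $\tau_i$. Each exact arrival time has conditional density at most $2^\ell$. Thus a number of bits polynomial in $\ell$ and $\log(q'/\delta)$ decides its comparisons correctly, except with probability $\delta$.

Take $\delta\le e^{-t}/(80q')$, so that all these errors together have probability at most $e^{-t}/20$. An implemented trial satisfying (3) then succeeds with probability at least $e^{-t}/2$.

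*Step 5: the algorithm.* Since $1\le f^*\le2^\ell$, one of the rates

$$\rho=t(1-\eta)^i,\qquad 0\le i\le\lceil\ell/\eta\rceil,$$

satisfies (3). Run $\lceil6e^t\rceil$ independent trials at each rate. With probability at least $1-e^{-3}$, some trial succeeds. Estimate $f$ at all returned multipliers within a factor $1\pm\eta/2$, with total failure probability at most $1/10$, and output the one with the smallest estimate. This costs a further factor of at most $1/(1-\eta)$ and proves the displayed bound.

For Part A, take $\eta=1/2$ and $t=\lceil\ln\ell\rceil$. For Part B, take $\eta=\varepsilon/8$ and $t=\lceil4(1+m\ln(8/\varepsilon))/\varepsilon\rceil$. Q.E.D.

The theorem has a simple interpretation. Problem (D) tries to fathom the root, which is impossible when $v(\mathrm D)<z$. A trial instead tries to fathom a random family of candidate problems, made just sparse enough for this to be possible. The expected number of arrivals in a trial is at most $q^2$, regardless of the size of that family or of the trees belonging to the intermediate multipliers.

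## 3. THE COUNTING PROPERTY IN THE EXAMPLES

The counting methods in this section are known ones. Part A below is essentially the result of [23], and Part B adapts Dyer's rounding method [15]. We give proofs because the Lagrangean costs are arbitrary rationals and because internal nodes must also be counted.

**Theorem 2.**

*A. Examples 1 and 2 have the Counting Property for both $N$ and $T$.*

*B. Example 3 has the Counting Property for $N$.*

*Proof.* For Part A, give arc $a$ the length

$$r_a(\lambda)=\min\{(c-\lambda A)x:x\in X_a\}.$$

Then (S1) is a shortest path computation. Let $G_v(s)$ count the paths from $v$ to the sink of length less than $s$. We have $N(\lambda)=G_{\rm source}(z-\lambda b)$, and at every vertex other than the sink,

$$G_v(s)=\sum_{a=(v,v')}G_{v'}(s-r_a).$$

Evaluate this recursion backwards from the sink, rounding every nonzero value up to a power of $1+\gamma$. If the network has $k$ vertices, the accumulated error is a factor of at most $(1+\gamma)^k$. Each rounded function is nondecreasing with $O(k+\ell/\gamma)$ steps, and its breakpoints are path lengths. So the computation takes polynomial time.

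To sample, choose arcs successively with probabilities proportional to the rounded summands. The product of these probabilities telescopes, and each open path receives its uniform probability within a factor $(1+\gamma)^{\pm k}$. Taking $\gamma=\delta/(4k)$ proves the claim for $N$.

For $T$, add an arc from each non-sink vertex $v$ to the sink, with length equal to the distance from $v$ to the sink. Open nodes of the original tree correspond bijectively to open source-sink paths of the enlarged network.

For Part B, (S1) is the greedy algorithm. Consider spanning trees first. Let the Lagrangean edge weights be $w_1\le\dots\le w_E$, and let each tree have $\nu$ edges. Let $Y_0$ be Kruskal's tree, and put $g=z-\lambda b-w(Y_0)>0$. A tree $Y$ is open when its *excess*

$$w(Y)-w(Y_0)=\sum_{i<E}(w_{i+1}-w_i)\,k_i(Y)$$

is less than $g$. Here

$$k_i(Y)=|Y_0\cap\{1,\dots,i\}|-|Y\cap\{1,\dots,i\}|\in\{0,\dots,\nu\}.$$

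Truncating each gap $w_{i+1}-w_i$ at $g$ does not change the set of open trees, so assume this has been done.

Round each gap down to a multiple of $g/(\nu^2E)$. In this unit, after subtracting $w_1$, the weights are polynomially bounded integers. The matrix-tree theorem with polynomial entries counts the trees of rounded excess less than $g$ exactly, and deletion and contraction samples them uniformly.

This family contains all open trees, and each member has excess less than $g(1+1/\nu)$. For any tree $Y$, there is a bijection $\phi:Y\setminus Y_0\to Y_0\setminus Y$ such that every $Y-e+\phi(e)$ is a tree [8]. If the excess of $Y$ is positive, one of these exchanges removes at least a fraction $1/\nu$ of it. So every member of the family is within one exchange of an open tree. At least a fraction $1/(1+\nu E)$ of the family is therefore open, and rejection sampling gives (S2).

For 1-trees, apply this argument separately to each pair of edges at the special vertex. Q.E.D.

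By (1), the guarantee for $N$ in Example 3 gives a polynomial guarantee for $T$ as well.

The proof of Theorem 1 also allows $\lambda$ to be restricted to a rational polyhedron $\Lambda\subseteq\mathbb R^m_+$ that has inequalities of polynomial length and a polynomial separation routine. One intersects each $C_u$ with $\Lambda$. This applies to column enumeration. In a covering problem with columns $a_p$ and costs $c_p$, a feasible dual solution $\lambda$ excludes column $p$ from all solutions cheaper than $z$ unless $c_p+\lambda(\mathbf 1-a_p)<z$. Suppose the columns are the paths of an explicit acyclic network, with $a_p$ and $c_p$ additive along arcs. Then dual feasibility is a shortest path test, and Theorem 1 approximately minimizes the number of surviving columns.

## 4. LIMITS OF THE THEORY

In Part C below, $T(\lambda,\lambda')$ denotes the number of nodes open under both multipliers.

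**Theorem 3.**

*A. Let $1\le t\le m$ be integers. Suppose an algorithm has access to $X$ only through (S1) and (S2), and on every instance returns $\lambda$ with $f(\lambda)<\frac m{2t+2}f^*$ with probability at least $1/2$. Then it needs at least $2^{t-1}-1$ calls in the worst case, even when $\ell=m^{O(1)}$.*

*B. For every $\varepsilon>0$, it is NP-hard to find $\lambda$ with $f(\lambda)\le2^{n^{1-\varepsilon}}f^*$. This holds for pure 0-1 programs in $n$ variables with $m=1$ and $B$ totally unimodular.*

*C. In Example 2, it is NP-hard to find a pair of multipliers minimizing $T(\lambda,\lambda')$ within any polynomial factor.*

*Proof.* The cutoff is $z=0$ throughout.

*Part A.* Put $k=\lceil m/2\rceil$ and write $w(J)=\sum_{i\in J}w_i$. For a $t$-element set $S$, define

$$W=\{w\in[0,1]^m:\ w(J)\ge1\text{ whenever }|J|=k\},\qquad W_S=\{w\in W:\ w(S)\ge1/k\}.$$

The dualized constraints are $w\le0$, and the root has $2m$ children, all leaves. For $i=1,\dots,m$, leaf $i$ has cost 0 and $w=-e_i$. Each of the other $m$ leaves has cost $-1$ and allows any $w\in W_S$. Then $T=N+1$, and

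$$N(\lambda)=|\operatorname{supp}\lambda|+m\cdot\mathbf 1\Big[\min_{w\in W_S}\lambda w<1\Big].$$

The multiplier $k\mathbf 1_S$ shows that $f^*\le t+1$. A successful output therefore has $N(\lambda)<m/2$, so its support has fewer than $m/2$ elements. The indicator vector of the complement of this support lies in $W$ and is orthogonal to $\lambda$. It cannot lie in $W_S$, and hence $S\subseteq\operatorname{supp}\lambda$.

Let both subroutines base their answers on the lexicographically least minimizer of $\lambda w$. Fix all random choices, and run the algorithm for at most $q$ calls with $W$ in place of $W_S$. Then choose $S$ uniformly at random.

An answer is unchanged for $W_S$ if the minimizer $w\in W$ belongs to $W_S$. Every $w\in W$ has fewer than $m/2$ coordinates below $1/k$, and $w\notin W_S$ requires $S$ to lie among them. This has probability at most $2^{-t}$. Likewise, $S$ lies in a given support of size less than $m/2$ with probability at most $2^{-t}$. The success probability is thus at most $(q+1)2^{-t}$, which proves Part A.

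*Part B.* We begin with a general reduction from counting. Let $Y$ be a set of 0-1 vectors, let $w$ be an affine function, and suppose

$$G=|\{y\in Y:w(y)<0\}|\ge1 .$$

Let $X$ consist of two families of points $(x_0,y,y')$:

* the points $(1,y,\mathbf 1)$ with $y\in Y$, at cost $w(y)$;
* the points $(0,0,y')$ with $y'\in\{0,1\}^M$, at cost 0.

Dualize the single constraint $2x_0\le1$. Then $N(0)=G$. For $\lambda>0$ we have $N(\lambda)\ge2^M$, with equality when $\lambda$ is large. A multiplier within a factor $\alpha$ of $N^*$ must therefore be zero if $\alpha G<2^M$, and positive if $G>\alpha2^M$.

Now take a graph with vertex set $V$ and an integer $2\le k\le|V|$. We use an amplification of the kind familiar from counting sets of prescribed size (cf. [11]). Introduce a variable $y_v$ for each vertex. For each edge $e=uv$, introduce an even number $p$ of variables $y_{e,i}$, subject to $y_{e,i}\le y_u$ and $y_{e,i}\le y_v$. Put $w(y)=\sum_vy_v-k-1$ and $M=p\binom k2-p/2$.

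If the graph has a $k$-clique, then $G\ge2^{M+p/2}$. Otherwise $G\le2^{M-p/2+|V|}$. There are $n=O(p|V|^2)$ variables. Taking $p$ to be a sufficiently large polynomial in $|V|$ gives

$$p/2-|V|>n^{1-\varepsilon}+\log_2(n+1).$$

This proves hardness for $N$, and by (1) also for $T$.

Finally, $X$ is described by unit bounds, the edge inequalities above, and the inequalities $y_v\le x_0\le y'_j$. These are difference constraints, so their matrix is totally unimodular.

*Part C.* We reduce from the NP-complete problem of 2-coloring a hypergraph with no monochromatic edge, as Blum and Rivest [6] do for pairs of halfspaces. Assume that every vertex lies in an edge. Order each edge $e$ cyclically, and write $v^+$ for the successor of $v$ in $e$. There is a coordinate $w_{e,v}$ for each incidence, and the dualized constraints are $w\le0$.

A path first chooses a vertex $v$, at cost $-1$. It then makes $M$ binary choices that have no effect. Finally it chooses an edge $e\ni v$, which sets $w_{e,v}=1$ and $w_{e,v^+}=-1$ and leaves the other coordinates zero. The node "$v$" is fathomed by $\lambda$ exactly when

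$$\lambda_{e,v}-\lambda_{e,v^+}\ge1\quad\text{for all }e\ni v .$$

Summing around an edge shows that one multiplier cannot fathom all its vertices. Conversely, suppose a set of vertices contains no edge. In each edge $e$ pick a vertex outside the set, and let $\lambda_{e,v}$ be the number of forward steps from $v$ to that vertex. This multiplier fathoms the whole set.

So some pair leaves only the root open exactly when the hypergraph is 2-colorable. If a node "$v$" is open under both multipliers, then so are its $2^M$ descendants at the end of the binary choices. Take $M$ equal to the size of the hypergraph. For all large 2-colorable instances, any pair within a polynomial factor of the best then yields a 2-coloring. Q.E.D.

Part A matches Theorem 1. When $\ell=m^{O(1)}$, the best factor obtainable with polynomially many calls is $\Theta(m/\log m)$. For explicit inputs, replace the $m$ leaves carrying $W_S$ by $m$ copies of each incidence vector of a set family. Then $N^*$ is the size of a smallest hitting set, so even Example 1 admits no constant factor unless P = NP [14].

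Part B separates our problem from (D). Under Geoffrion's Integrality Property, one linear program solves (D), yet a good multiplier for the search can remain out of reach. The first half of the proof also explains the role of counting: by varying $M$, an algorithm with factor $\alpha$ estimates $G$ within a factor $2\alpha$.

## 5. RELATIONS TO MAXIMUM ENTROPY

In Example 1 there is a deterministic method whose factor does not depend on $m$. Put $n=\sum_k(|J_k|-1)$ and assume $n\ge1$. In a plant location model, $n$ is just the number of sites.

Let $\Omega$ be the polytope of pairs $(y,x)$ such that $y$ is a probability vector on each block and $x\in\sum_jy_jX_j$. Its projection on $x$ is $\operatorname{conv}X$. Theorem 1.C of [17] identifies $v(\mathrm D)$ with the least value of $cx$ over $\Omega$ subject to $Ax\ge b$. The corresponding program for the size of the search is

$$(\mathrm E)\qquad\text{Maximize } H(y)=\sum_jy_j\ln\frac1{y_j}\quad\text{subject to}\quad(y,x)\in\Omega,\ \ Ax\ge b,\ \ cx\le z .$$

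It is feasible because $v(\mathrm D)<z$. Denote its value by $H^*$, and define

$$Z(\theta,\lambda)=\sum_{\text{leaves }u}e^{\theta(z-L_u(\lambda))}=e^{\theta(z-\lambda b)}\prod_k\sum_{j\in J_k}e^{-\theta r_j(\lambda)} .$$

The upper bounds on $N$ below are the classical Chernoff and maximum entropy bounds (cf. [4]). Their asymptotic sharpness for halfspaces of the cube is used in [16]. Here we need a converse that holds for every multiplier.

**Theorem 4.** *In Example 1:*

*A. For every $\lambda\ge0$, $\ N(\lambda)\le\inf_{\theta>0}Z(\theta,\lambda)\le en\,N(\lambda)$.*

*B. $e^{H^*}/(en)\le N^*\le e^{H^*}$.*

*C. A multiplier with $N(\lambda)\le1.1\,e^{H^*}\le3nN^*$ can be found in deterministic polynomial time.*

*Proof.* Each open leaf contributes at least 1 to $Z$, which gives the first inequality of Part A.

For the second, let $\mathcal O$ be the nonempty set of open leaves. Let $\pi_\theta(u)=e^{\theta(z-L_u(\lambda))}/Z$, which is a product measure over the blocks. If $\pi_0(\mathcal O)\ge1/e$, then $Z(0,\lambda)\le eN(\lambda)$, and continuity finishes the proof. Otherwise, since $\pi_\theta(\mathcal O)\to1$ as $\theta\to\infty$, we can choose $\theta>0$ with $\pi_\theta(\mathcal O)=1/e$. Write $\pi=\pi_\theta$.

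A *line* is a set of leaves obtained by fixing all blocks but one. For a product measure, the functional $\operatorname{Ent}g=\mathbb E\,g\ln g-\mathbb Eg\ln\mathbb Eg$ is at most the sum of its expected one-coordinate versions [7, Theorem 4.10]. Applied to the indicator of $\mathcal O$, this gives

$$\frac1e\le\sum_{Y}\pi(Y\cap\mathcal O)\ln\frac{\pi(Y)}{\pi(Y\cap\mathcal O)}\le\sum_Y\pi(Y\setminus\mathcal O),$$

where $Y$ ranges over the lines meeting $\mathcal O$. For block $k$ there are at most $N(\lambda)$ such lines. Each contains at most $|J_k|-1$ fathomed leaves, and each fathomed leaf has probability at most $1/Z$. Hence $1/e\le nN(\lambda)/Z$, which proves Part A.

Put $\mu=\theta\lambda$. The identity $\ln\sum_je^{s_j}=\max_y\{H(y)+\sum_jy_js_j\}$, applied in each block, gives

$$\ln Z=\Phi(\theta,\mu):=\max_{(y,x)\in\Omega}\{H(y)+\theta(z-cx)+\mu(Ax-b)\}.$$

The function $\Phi$ is convex and continuous. Since $\Omega$ is compact and $H$ is concave, the minimax theorem gives $\inf_{\theta,\mu\ge0}\Phi=H^*$. By continuity, the infimum is the same over $\theta>0$. Part B now follows from Part A.

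For Part C, restrict $(\theta,\mu)$ to a box $[0,M]^{m+1}$. By the minimax theorem, the minimum of $\Phi$ on this box equals the maximum over $\Omega$ of $H(y)$ minus $M$ times the total violation of $Ax\ge b$ and $cx\le z$. Since $0\le H\le n$ and (E) is feasible, a maximizer has violation at most $n/M$.

By Hoffman's error bound for rational linear systems, this maximizer lies within distance $2^{p}n/M$ of the feasible set of (E), where $p$ is polynomial in the input length. As $H$ is Hölder continuous, some $M$ of polynomial length makes the minimum on the box at most $H^*+0.01$. The ellipsoid method [18] finds a point of the box with $\theta>0$ and $\Phi\le H^*+\ln1.1$. Return $\lambda=\mu/\theta$. Q.E.D.

The factor $en$ in Part B is asymptotically sharp. Minimize $\sum x_j$ over $\{0,1\}^n$ subject to $\sum x_j\ge1/2$, with $z=1$. Then $N^*=N(0)=1$, while $e^{H^*}=n^n/(n-1)^{n-1}\sim en$.

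## 6. RELATIONS TO RE-OPTIMIZATION

Re-solving the dual at every node can be exponentially better than any fixed multiplier. With $X=\{0,1\}^n$, $c=0$, $z=1$ and the constraint $2x_1=1$, one separation finishes the search, although $N^*=2^{n-1}$. In this instance one column dominates all the others. The next theorem limits the advantage when no column does.

**Theorem 5.** *Let $X=\{0,1\}^n$, and let $s$ be an integer with $1\le s\le n/3$. Suppose that every linear combination $w$ of $c$ and the rows of $A$ satisfies*

$$\max_jw_j^2\le\sum_{i\in R}w_i^2\qquad\text{whenever }|R|=s.\tag{4}$$

*Then every tree that branches on single variables, and has linear programming bound at least $z$ at all its leaves, has at least $e^{H^*}(s/n)^{5s}$ leaves.*

*Proof.* Let $Q=\{x\in[0,1]^n:Ax\ge b,\ cx<z\}$, which is nonempty. Write $H(x)=\sum_ih(x_i)$, where $h$ is the binary entropy in natural units. Then $\sup_QH=H^*$. Put

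$$\sigma(x)=\sum_ix_i(1-x_i),\qquad G(\sigma)=3s\ln(n/s)+2s\ln(1+\sigma/s).$$

We prove by induction on the height of a node that, if its face of the cube contains $x\in Q$, then its subtree has at least $\exp(H(x)-G(\sigma(x)))$ leaves. Such a node is not itself a leaf. Since $G(\sigma)\le G(n/4)\le5s\ln(n/s)$, this proves the theorem.

Write $\sigma=\sigma(x)$. If $\sigma\le3s/2$, then $\sum_i\min\{x_i,1-x_i\}\le3s$. The inequality $h(a)\le a\ln(e/a)$ and concavity give

$$H(x)\le3s\ln\frac{en}{3s}\le G(\sigma),$$

so there is nothing to prove.

Suppose $\sigma>3s/2$, and let the node branch on $x_j$. If $x_j$ is an integer, apply the induction hypothesis to the child containing $x$. Otherwise put

$$\tau=x_j(1-x_j),\qquad \pi_i=\frac{s\,x_i(1-x_i)}{\sigma-\tau}\quad(i\ne j).$$

These numbers sum to $s$ and satisfy $\pi_i\le x_i(1-x_i)$. They are therefore the marginals of a random $s$-element set $R$ avoiding $j$.

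Let $\hat A$ be $A$ with the row $c$ appended. By (4) and a comparison of support functions, each such $R$ supports a vector $v^R$ with $\|v^R\|_2\le1$ and $\hat Av^R=-\hat Ae_j$. Put $v=\mathbb Ev^R$. Then $|v_i|\le\pi_i$, and the Cauchy–Schwarz inequality gives $\sum_{\pi_i>0}v_i^2/\pi_i\le1$. For $a\in\{0,1\}$, the point

$$x^a=x+(a-x_j)(e_j+v)$$

lies in $Q$ and in the face of the child $x_j=a$.

Choose $a=1$ with probability $x_j$, so that $\mathbb Ex^a=x$. Concavity gives $\mathbb E\,\sigma(x^a)\le\sigma-\tau$. For $i\ne j$, the difference $h(x_i)-\mathbb E\,h(x_i^a)$ is the expected relative entropy of Bernoulli$(x^a_i)$ from Bernoulli$(x_i)$. Bounding it by the $\chi^2$ divergence gives

$$H(x)-h(x_j)-\mathbb EH(x^a)\le\sum_{\pi_i>0}\frac{\tau v_i^2}{x_i(1-x_i)}\le\frac{\tau s}{\sigma-\tau}.$$

Let the two subtrees have $\nu_0$ and $\nu_1$ leaves. By Jensen's inequality, the induction hypothesis, and the fact that $G$ is increasing and concave,

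$$\ln(\nu_0+\nu_1)\ge h(x_j)+\mathbb E\ln\nu_a\ge H(x)-G(\sigma)+\tau\left(\frac{2s}{\sigma+s}-\frac s{\sigma-\tau}\right).$$

The last term is nonnegative because $\sigma\ge s+1/2\ge s+2\tau$. Q.E.D.

Thus, under (4), the single multiplier of Theorem 4.C leaves open at most $1.1(n/s)^{5s}$ times as many leaves as the *smallest* LP-based variable-branching tree has.

For subset sum problems, the setting of Chvátal's lower bounds [9], condition (4) holds with $s=\lceil\kappa^2\rceil$ if the weights differ by a factor of at most $\kappa$. The loss is then polynomial for fixed $\kappa$.

If $c$ and the rows of $A$ lie in the span of a fixed number of independent standard Gaussian vectors, the loss is $e^{o(n)}$ with probability tending to 1, for all $b$ and $z$. To see this, fix $\varepsilon>0$ and consider combinations of these vectors with unit coefficient vector. By the uniform law of large numbers for slabs, each has at most $\varepsilon n$ entries below $\varepsilon$ in absolute value. All its entries are $O(\sqrt{\log n})$. So (4) holds with $s=\lceil2\varepsilon n\rceil$ for large $n$.

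## 7. CONCLUSION

Finding the multiplier with the best bound requires optimizing over the special constraints. Finding a multiplier with a small tree requires counting over them. When counting is possible, the factor $O(m/\log m)$ is attainable in randomized polynomial time, and this is optimal for black-box methods. For separable constraints, the least number of open leaves is determined within a factor $en$ by the largest entropy of a relaxed solution that meets the cutoff.

Two matters remain open. For explicit networks, our hardness results leave a gap below the factor of Theorem 1. Also, no computational experiments are reported here. The dual of (E) is the natural first candidate for them, since evaluating it takes the same block computations as evaluating $(\mathrm{PR}_\lambda)$.
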